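\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Sad}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\pa}{par}

\title{Distributed event-triggered methods and width independence\\
for linear constraints of arbitrary sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study feasible separable convex problems in bounded
nonnegative scalar variables, coupled by linear equalities and inequalities
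whose coefficients have arbitrary signs. We give a deterministic
event-triggered primal-dual algorithm whose output costs at most $\delta$ more
than the optimum. The output is feasible once each matrix coefficient is
changed by at most a fraction $\eps$ of its own magnitude and each right-hand
side by at most $\delta$. With a common clock and instantaneous messages, each
node of the network is activated $O(\eps^{-1}L^2)$ times, where $L$ is
logarithmic in the dimension, the magnitude of the data and $1/\delta$. No
strong convexity, Slater point or Hoffman constant is involved. A linear
program with $N$ nonzero coefficients takes $O(N\eps^{-1}L^3)$ real operations,
a type of bound previously associated with packing and covering problems. As a
consequence, two-player zero-sum games with perfect recall and payoffs in
$[0,1]$ are solved to accuracy $\tau$ in a number of real operations nearly
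linear in $\text{size}\times\text{depth}/\tau$. For strongly convex costs we
analyze a restarted scheme, with and without a dual error bound. Finally, we
prove that, unless $\mathsf{EXP}=\mathsf{PSPACE}$, the same accuracy cannot be
reached in a number of synchronous first order rounds polynomial in $L$ and
$1/\eps$.
\end{abstract}

\section{Introduction}

Rate control, power dispatch and predictive control of interconnected plants
all lead to the minimization of a sum of local convex costs under sparse linear
constraints. Lagrangian methods suit these problems, since a variable has to
communicate only with the constraints in which it appears. Their weak point is
scaling. The number of iterations grows polynomially with quantities that
depend on the units and on the conditioning of the model.

Necoara and Nedelcu \cite{NN}, building on Beck, Nedi\'c, Ozdaglar and Teboulle
\cite{BNOT}, let every constraint compute its own step size from the data of
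its neighbors. For strongly convex costs they obtain suboptimality
$O(\mathcal R^2/k^2)$ after $k$ iterations. Here $\mathcal R$ is a weighted
norm of the optimal multipliers, which grows with the degrees of the network.
For costs that are also smooth they prove a dual error bound and a linear rate,
governed by constants of Hoffman type. Such constants also govern restarted
primal-dual methods for linear programming \cite{AHLL}. It is natural to ask
whether local step sizes can remove the polynomial dependence on all these
quantities.

For nonnegative data this is the subject of \emph{width-independent}
algorithms, whose cost depends at most polylogarithmically on the magnitude of
the coefficients. They go back to Luby and Nisan \cite{LN}. Young \cite{Y01,Y14}
solves mixed packing and covering problems with $N$ nonzero coefficients to
relative accuracy $\eps$ with $\tilde O(N/\eps^2)$ work, and also in a parallel
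time polynomial in $\log N$ and $1/\eps$. A distributed version is given in
\cite{BGW}. For pure packing and covering, Allen-Zhu and Orecchia \cite{AO}
reach $\tilde O(N/\eps)$ with a randomized method, and Diakonikolas and
Kornowski \cite{DK} have recently obtained the order $1/\eps$ with a parallel
one. Fair utilities are treated in \cite{DFO,CMP}.

In all these works the coefficients of a constraint have a common sign, and
width independence is usually attributed to this property (see the discussion
in \cite{DFO}). This excludes conservation laws, storage dynamics and Bellman
inequalities. For arbitrary signs, Sherman's method \cite{Sh} needs
$\tilde O(1/\eps)$ iterations. Its error in a constraint, however, is $\eps$
times the largest size that the terms of the constraint can have on a given
box. This may be far larger than their size at a solution.

In this paper we show that no sign condition on the coefficients is needed. We
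measure the error of each constraint against the size of its own terms
\emph{at the returned point}. This is the entrywise backward error of Oettli
and Prager \cite{OP}, and for packing and covering constraints it is the usual
relative error. The main idea is that each node chooses not only the length of
its steps, but also the moments at which it takes them. A node acts when the
accumulated magnitude of its inputs has grown by a fixed small fraction, which
can happen only a few times.

We use several known ingredients. These are the extragradient step
\cite{Ko,Nem} in its dual extrapolation form \cite{Nes}, coordinatewise
regularizers that grow during the run \cite{DHS}, and a metric for one player
weighted by the variables of the other \cite{Sh,BSW}. Counting nonuniform steps
through a growing quantity comes from \cite{GK,KY}. Event-triggered
communication was used for network utility maximization in \cite{WL}. To our
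knowledge, the way of running an extragradient method on unrelated local time
scales (Lemma~\ref{lem:main}) and the resulting bounds are new.

\medskip
\noindent\textit{Contribution.} Let $L$ be the logarithmic factor defined in
\eqref{eq:param}.
\begin{itemize}
\item[(i)] For every feasible problem with bounded nonnegative scalar
variables, continuous convex separable cost and linear constraints, we reach
entrywise relative error $\eps$ and additive error $\delta$ with
$O(\eps^{-1}L^2)$ activations per node (Theorem~\ref{th:main}). For linear
costs the total is $O(N\eps^{-1}L^3)$ real operations (Theorem~\ref{th:cost}).

\item[(ii)] For strongly convex costs and bounded optimal multipliers, a
restarted scheme has the $O(1/k^2)$ estimates of \cite{NN}, with $k$ counting
activations, up to powers of $L$ and terms that vanish with $\delta$. It does
not use the convexity parameters, and $\mathcal R$ is replaced by a scale
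invariant constant that is never larger (Theorem~\ref{th:sub}). Under a dual
error bound with a known constant, the error decreases geometrically down to
$O(\delta)$ (Theorem~\ref{th:lin}).

\item[(iii)] We solve two-player zero-sum games with perfect recall and payoffs
in $[0,1]$ to accuracy $\tau$, deterministically, with
$\tilde O(\text{size}\times\text{depth}/\tau)$ real operations
(Corollary~\ref{cor:game}).

\item[(iv)] Unless $\mathsf{EXP}=\mathsf{PSPACE}$, no synchronous first order
method reaches the accuracy in (i) in a number of rounds polynomial in $L$ and
$1/\eps$ (Theorem~\ref{th:hard}). In this respect our problem differs from
mixed packing and covering.
\end{itemize}

\noindent\textit{Paper Outline.} Section~\ref{sec:prob} states the problem and
the notion of accuracy. Section~\ref{sec:alg} contains the algorithm and the
main theorem. Strongly convex costs and error bounds are the subject of
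Section~\ref{sec:restart}. Section~\ref{sec:impl} counts messages and
operations, and proves (iii) and (iv).

\medskip
\noindent\textit{Notations:} Absolute values and inequalities between vectors
or matrices are entrywise. We write $\one$ for the vector of ones, $\nnz(G)$
for the number of nonzero entries of $G$, and $[\cdot]_I$ for the Euclidean
projection onto $I$. For a positive definite matrix $W$ we put
$\|z\|_W^2=\ip{z}{Wz}$. The oscillation of a function is its maximum minus its
minimum. A function given on an interval is $+\infty$ outside it. The symbol
$\tilde O$ hides polylogarithmic factors.

\section{Problem formulation}\label{sec:prob}

Our model is
\begin{equation}\label{eq:prob}
f^*=\min_{z\in Z}\ f(z)=\sum_{i=1}^n f_i(z_i)
\qquad\text{s.t.:}\quad Az=b,\quad Cz\le c,
\end{equation}
where $Z=Z_1\times\dots\times Z_n$, $A\in\R^{m_1\times n}$ and
$C\in\R^{m_2\times n}$. We put $m=m_1+m_2$ and
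\[
G=\begin{bmatrix}A\\ C\end{bmatrix},\qquad
g=\begin{bmatrix}b\\ c\end{bmatrix},\qquad
\D=\R^{m_1}\times\R_+^{m_2}.
\]
We suppose that $G$ has no zero row or column, and we write $N=\nnz(G)$.
Variable $i$ and constraint $j$ are neighbors in the communication graph when
$G_{ji}\neq0$.

\begin{assumption}\label{as:basic}
\begin{itemize}
\item[(a)] Each $Z_i$ is a nonempty compact interval, $f_i$ is convex and
continuous on $Z_i$, and \eqref{eq:prob} is feasible.
\item[(b)] A number $B\ge n+2m$ is known that bounds the oscillation of every
$f_i$ on $Z_i$, and the absolute values of the entries of $G$, of the entries
of $g$ and of the points of every $Z_i$.
\item[(c)] $Z_i\subseteq[0,\infty)$ for all $i$.
\end{itemize}
\end{assumption}

Only $\ln B$ will enter the complexity, so $B$ may be a very crude bound.
Condition (c) can always be met by measuring each variable from its lower
bound. The accuracy defined below then refers to the shifted variables.

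The dual function and the vector of constraint violations are
\[
d(\lambda)=\min_{z\in Z}\ f(z)+\ip{\lambda}{Gz-g},\qquad
\viol(z)=\bigl|[Gz-g]_\D\bigr| .
\]
Weak duality gives $d\le f^*$ on $\D$. The set
$\Lambda^*=\{\lambda\in\D: d(\lambda)=f^*\}$ may be empty.

For $\eps,\delta\in(0,1]$ we call $\hat z\in Z$ an
\emph{$(\eps,\delta)$-solution} if
\begin{equation}\label{eq:sol}
f(\hat z)\le f^*+\delta
\qquad\text{and}\qquad
\viol(\hat z)\le \eps|G|\hat z+\delta\one .
\end{equation}
The second condition holds exactly when $\hat z$ is feasible for some data
$\tilde G,\tilde g$ with $|\tilde G-G|\le\eps|G|$ and
$|\tilde g-g|\le\delta\one$ (compare \cite{OP}). Indeed, in row $j$ one can
take $\tilde G_{ji}=G_{ji}-t_j\eps|G_{ji}|$ and $\tilde g_j=g_j+t_j\delta$ with
a suitable $t_j\in[-1,1]$, and the converse is the triangle inequality. In
particular, zero coefficients stay zero. Throughout the paper we use
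\begin{equation}\label{eq:param}
L=\ln\frac B\delta,\qquad H=\frac{2B^2}{\delta},\qquad
\D_H=\{\lambda\in\D:\|\lambda\|_\infty\le H\}.
\end{equation}

\subsection{Motivation}

We describe what \eqref{eq:sol} means for three classes of problems.

\subsubsection{Network utility maximization, packing and covering}

Let $a\ge0$ and $\delta=\eps<1$. For a capacity constraint $\ip az\le1$,
condition \eqref{eq:sol} reads $\ip a{\hat z}\le(1+\eps)/(1-\eps)$. For a
demand constraint $\ip az\ge1$ it reads $\ip a{\hat z}\ge(1-\eps)/(1+\eps)$.
Thus we recover the accuracy used for mixed packing and covering problems.

\subsubsection{Flows and storage dynamics}

A balance equation says that an inflow equals an outflow, both being
nonnegative combinations of the variables. Here \eqref{eq:sol} reads
\[
|\text{inflow}-\text{outflow}|\le\eps\,(\text{inflow}+\text{outflow})+\delta .
\]
Up to $\delta$, a node that carries little flow has a proportionally small
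imbalance, however large its capacity is. The throughputs are not known
beforehand, so the rows cannot be normalized by them in advance.

\subsubsection{Zero-sum games with imperfect information}\label{sec:game}

Consider a finite two-player zero-sum game with perfect recall, in which the
first player receives payoffs in $[0,1]$. We use the sequence form \cite{vS}.
Let $\Sigma_1,\Sigma_2$ be the sets of sequences of own moves of the two
players, including the empty sequence $\emptyset$. Let $\ell\ge1$, the
\emph{depth}, bound their lengths. An information set $I$ has a parent sequence
$\pa(I)$, and we identify $I$ with the set of sequences that extend $\pa(I)$ by
a move at $I$.

A strategy of the first player is described by a realization plan $r\ge0$ with
$r_\emptyset=1$ and $\sum_{\alpha\in I}r_\alpha=r_{\pa(I)}$ for all $I$. Plans
$s$ of the second player are defined in the same way. The expected payoff is
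$\ip r{Us}\in[0,1]$ for a matrix $U$ with entries in $[0,1]$, and the value of
the game is $\val=\max_r\min_s\ip r{Us}$. The \emph{size}
$N_{\rm g}=\nnz(U)+|\Sigma_1|+|\Sigma_2|$ is at most a constant times the
number of nodes of the game tree.

We give the second player an extra information set $J_0=\{\emptyset\}$, which
has no parent, and consider the following linear program with all variables in
$[0,1]$:
\begin{equation}\label{eq:game}
\min\ -\zeta_{J_0}\qquad\text{s.t.:}\quad
\sum_{\alpha\in I}r_\alpha\le r_{\pa(I)},\qquad
\zeta_J\le (U^Tr)_\beta+\sum_{J':\,\pa(J')=\beta}\zeta_{J'} .
\end{equation}
Here $I$ and $J$ range over the information sets of the first and second
player, and $\beta$ ranges over $J$. The program has $O(N_{\rm g})$ nonzero
coefficients, and its rows mix both signs. We will see that relative errors in
\eqref{eq:game} accumulate only with the depth of the game, and not with its
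size.

\section{Distributed event-triggered extragradient algorithm (EEG)}
\label{sec:alg}

The algorithm treats variables and multipliers alike. We therefore state it for
a function
\begin{equation}\label{eq:saddle}
\Sad(z,\lambda)=\sum_{i\in V_1}\phi_i(z_i)+\ip{\lambda}{Kz}
-\sum_{j\in V_2}\phi_j(\lambda_j).
\end{equation}
The elements of the disjoint union $V=V_1\cup V_2$ are called nodes.

\begin{assumption}\label{as:saddle}
A number $\Gamma\ge\max\{2,|V|\}$ bounds all entries of $|K|$. For each
$v\in V$, the function $\phi_v$ is convex and continuous on a nonempty compact
interval $I_v\subseteq[0,\Gamma]$, and its oscillation there is at most
$\Gamma$.
\end{assumption}

Given $\eps\in(0,1]$, we set
\[
T=\Gamma^5,\qquad \eta=\Gamma^{-5},\qquad \gamma=\frac{\eps}{42\ln\Gamma},
\qquad K_\eps=K-\frac\eps2|K|,\qquad
M=\begin{bmatrix}0&K_\eps^T\\-K_\eps&0\end{bmatrix}.
\]
The matrix $M$ is skew-symmetric, $|M|$ is symmetric, and
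$|K_\eps|\le\frac32|K|$. We use a shifted entropy and its Bregman distance:
\[
h(u)=(u+\eta)\ln\Bigl(1+\frac u\eta\Bigr)-u,\qquad
D(u,y)=h(u)-h(y)-h'(y)(u-y).
\]
We have $h(0)=0$, $h'(u)=\ln(1+u/\eta)$ and $h''(u)=1/(u+\eta)$. Since
$\ln(1+\Gamma^6)\le7\ln\Gamma$,
\begin{equation}\label{eq:h}
0\le\gamma h'(u)\le\frac\eps6,\qquad 0\le\gamma h(u)\le\frac\eps6\,u
\qquad\forall u\in[0,\Gamma].
\end{equation}

The algorithm runs in a time $t\in[0,T]$. Node $v$ holds a \emph{posted} value
$y_v(t)$, which its neighbors know and which changes only when $v$ is
activated. It also holds a \emph{trial} value $x_v(t)$, which is never sent and
is only integrated locally. We define
\begin{gather*}
X_v(t)=\int_0^t x_v,\qquad
w_v(t)=\sum_{v'\in V}|M_{vv'}|\,(y_{v'}(t)+\eta),\qquad
\Omega_v(t)=1+\int_0^t w_v,\\
F_{v,t}(u)=(1+t)\,\phi_v(u)+(MX(t))_v\,u+\gamma\,\Omega_v(t)\,h(u).
\end{gather*}

\begin{center}
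\framebox{\parbox{0.92\textwidth}{
\begin{center}\textbf{Algorithm (EEG)}\end{center}
Initialization: all nodes are activated at time $0$. A node $v$ activated at a
time $a<T$ proceeds as follows.
\begin{enumerate}
\item It reads $X_{v'}(a)$ from its neighbors $v'$ and posts
$y_v=\arg\min_{u\in I_v}F_{v,a}(u)$.
\item Until its next activation it keeps
$\bar w_v(t)=w_v(t)+\Omega_v(a)/(1+a)$ and
\[
x_v(t)=\arg\min_{u\in I_v}\ \phi_v(u)+(My(t))_v\,u+5\,\bar w_v(t)\,D(u,y_v).
\]
\item It is activated again at the first time $t>a$ for which
\[
\frac{\Omega_v(t)-\Omega_v(a)}{\Omega_v(a)}+\frac{t-a}{1+a}=\frac\gamma5 .
\]
\end{enumerate}
Output at time $T$: $\hat x=(\hat z,\hat\lambda)=X(T)/T$.
}}
\end{center}

All minimizers are unique because $h$ is strictly convex. Steps 1 and 3 involve
only continuous functions of time, so simultaneous activations may be processed
in any order. While no node is activated, $y$, $w$ and $x$ are constant, and
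$X$ and $\Omega$ are affine. The first lemma shows that the run consists of
finitely many such pieces.

\begin{lemma}\label{lem:count}
Under Assumption~\ref{as:saddle}, each node is activated at most
$1+3200\,\eps^{-1}\ln^2\Gamma$ times.
\end{lemma}

\begin{proof}
The product $(1+t)\Omega_v(t)$ equals $1$ at $t=0$. By step 3, it is multiplied
by at least $1+\gamma/5$ between consecutive activations of $v$. Posted values
lie in $[0,\Gamma]$, so for $t\le T$ we have
$\Omega_v(t)\le1+\frac32T\Gamma^2(\Gamma+\eta)\le\Gamma^9$ and
$1+t\le\Gamma^6$. The number of activations after time $0$ is thus at most
$15\ln\Gamma/\ln(1+\gamma/5)$. Since $\gamma/5\le0.01$, we have
$\ln(1+\gamma/5)\ge\gamma/5.05$, and the bound follows.
\end{proof}

An \emph{epoch} of $v$ is an interval $[a,a')$, where $a$ is an activation time
of $v$ and $a'$ is the next one, or $T$ if there is none. By step 3,
\begin{equation}\label{eq:budget}
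5\int_a^{a'}\bar w_v\le\gamma\,\Omega_v(a).
\end{equation}
For $t\in[a,a')$ we denote by $y_v^+(t)$ the minimizer of $F_{v,a'}$. This
future value is used only in the analysis. We now show that, within an epoch,
the posted value gives the correct scale for the other two values.

\begin{lemma}\label{lem:stable}
Under Assumption~\ref{as:saddle}, for all $v\in V$ and $t\in[0,T)$,
\begin{equation}\label{eq:stable}
\frac12\le\frac{x_v(t)+\eta}{y_v(t)+\eta}\le2
\qquad\text{and}\qquad
\frac{y_v^+(t)+\eta}{y_v(t)+\eta}\le2 .
\end{equation}
\end{lemma}

\begin{proof}
At any time at which the first statement holds for all nodes, $x\ge0$ gives
\begin{equation}\label{eq:Mx}
|(Mx)_v|\le2w_v\qquad\forall v\in V.
\end{equation}
Fix an epoch $[a,a')$ of $v$ with posted value $y_v$. By induction over the
finitely many activation times, we may assume that the first statement holds
for all nodes on $[0,a)$. Hence $|(MX(a))_v|\le2\Omega_v(a)$. The optimality
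condition in step 1 provides $\xi\in\partial\phi_v(y_v)$ with
\begin{equation}\label{eq:xi}
(1+a)\xi+(MX(a))_v+\gamma\,\Omega_v(a)h'(y_v)=0 .
\end{equation}
Together with \eqref{eq:h}, this yields $|\xi|\le3\Omega_v(a)/(1+a)$.

For $t\in[a,a')$, step 2 provides $\xi'\in\partial\phi_v(x_v)$ with
\[
(\xi'-\xi)+5\bar w_v\bigl(h'(x_v)-h'(y_v)\bigr)=-\xi-(My)_v .
\]
Since $\partial\phi_v$ and $h'$ are monotone, the two terms on the left do not
have opposite signs. Therefore
\[
5\bar w_v\,|h'(x_v)-h'(y_v)|\le|\xi|+w_v\le3\bar w_v .
\]
Now $h'(x_v)-h'(y_v)$ is the logarithm of the first ratio in \eqref{eq:stable},
and $e^{3/5}<2$. This completes the induction, so \eqref{eq:Mx} holds on all of
$[0,T)$.

For the second statement we may suppose that $y_v^+>y_v$. Every subgradient of
$\phi_v$ at $y_v^+$ is then at least $\xi$. Since $h'\ge0$ and
$\Omega_v(a')\ge\Omega_v(a)$, the optimality condition for $y_v^+$ implies
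\[
(1+a')\xi+(MX(a'))_v+\gamma\,\Omega_v(a)h'(y_v^+)\le0 .
\]
We subtract \eqref{eq:xi} and use \eqref{eq:Mx} and \eqref{eq:budget}:
\[
\gamma\,\Omega_v(a)\bigl(h'(y_v^+)-h'(y_v)\bigr)
\le\int_a^{a'}\bigl(|\xi|+2w_v\bigr)\le3\int_a^{a'}\bar w_v
\le\frac35\gamma\,\Omega_v(a).
\]
The second ratio is therefore at most $e^{3/5}$.
\end{proof}

The next lemma takes the place of a distributed descent lemma. The epochs of
different nodes are not aligned, so there is no common iteration over which to
sum. Instead, we write the progress of each node as an integral, and we compare
the integrands of all nodes at one instant. Let $\Phi(u)=\sum_v\phi_v(u_v)$.

\begin{lemma}\label{lem:main}
Under Assumption~\ref{as:saddle},
\[
\int_0^T\Phi(x(t))\,dt\le\sum_{v\in V}\bigl(\min F_{v,T}-\min F_{v,0}\bigr).
\]
\end{lemma}

\begin{proof}
We use the following consequence of the optimality condition. If $F-\rho h$ is
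convex for some $\rho>0$ and $u^\circ$ minimizes $F$, then
\begin{equation}\label{eq:three}
F(u)\ge F(u^\circ)+\rho D(u,u^\circ)\qquad\forall u.
\end{equation}
Fix an epoch $[a,a')$ of $v$. We use, in this order, the inequality
$(\Omega_v(a')-\Omega_v(a))h\ge0$, then \eqref{eq:three} for $F_{v,a}$, and
then \eqref{eq:budget}:
\begin{align*}
\min F_{v,a'}=F_{v,a'}(y_v^+)
&\ge F_{v,a}(y_v^+)+\int_a^{a'}\bigl[\phi_v(y_v^+)+(Mx)_v\,y_v^+\bigr]\\
&\ge\min F_{v,a}+\gamma\,\Omega_v(a)D(y_v^+,y_v)
+\int_a^{a'}\bigl[\phi_v(y_v^+)+(Mx)_v\,y_v^+\bigr]\\
&\ge\min F_{v,a}
+\int_a^{a'}\bigl[\phi_v(y_v^+)+(Mx)_v\,y_v^++5\bar w_vD(y_v^+,y_v)\bigr].
\end{align*}
At each time, \eqref{eq:three} applied to the problem in step 2 gives
\[
\phi_v(y_v^+)+(My)_v\,y_v^++5\bar w_vD(y_v^+,y_v)
\ge\phi_v(x_v)+(My)_v\,x_v+5\bar w_v\bigl[D(x_v,y_v)+D(y_v^+,x_v)\bigr].
\]
The last integrand above is thus at least $\phi_v(x_v)+(Mx)_v\,x_v+\Delta_v$,
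where
\[
\Delta_v=\bigl(M(x-y)\bigr)_v\,(y_v^+-x_v)
+5\bar w_v\bigl[D(x_v,y_v)+D(y_v^+,x_v)\bigr].
\]
We sum over the epochs of $v$, which partition $[0,T)$, and then over $v$.
Since $\ip x{Mx}=0$, we obtain
\[
\sum_v\bigl(\min F_{v,T}-\min F_{v,0}\bigr)
\ge\int_0^T\Bigl[\Phi(x)+\sum_v\Delta_v\Bigr].
\]

It remains to prove that $\sum_v\Delta_v\ge0$ at every time. Put
\[
\tilde y_v=y_v+\eta,\qquad
\alpha_v=\frac{|x_v-y_v|}{\tilde y_v},\qquad
\beta_v=\frac{|y_v^+-x_v|}{\tilde y_v}.
\]
By Lemma~\ref{lem:stable}, $h''\ge1/(2\tilde y_v)$ on the interval spanned by
$y_v$, $x_v$ and $y_v^+$. Hence
\[
5\bar w_v\bigl[D(x_v,y_v)+D(y_v^+,x_v)\bigr]
\ge\frac54\,w_v\tilde y_v(\alpha_v^2+\beta_v^2).
\]
On the other hand, the symmetry of $|M|$ and the definition of $w_v$ give
\[
\Bigl|\sum_v\bigl(M(x-y)\bigr)_v(y_v^+-x_v)\Bigr|
\le\sum_{v,v'}|M_{vv'}|\,\tilde y_v\tilde y_{v'}\,
\frac{\alpha_{v'}^2+\beta_v^2}2
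=\frac12\sum_vw_v\tilde y_v(\alpha_v^2+\beta_v^2).
\]
The last two estimates show that $\sum_v\Delta_v\ge0$.
\end{proof}

\subsection{Entrywise accuracy using an average primal-dual pair}

We first bound the saddle point gap of the output.

\begin{theorem}\label{th:saddle}
Let Assumption~\ref{as:saddle} hold and let $\eps\in(0,1]$. Algorithm
\textbf{(EEG)} activates each node $O(\eps^{-1}\ln^2\Gamma)$ times. Its output
belongs to $\prod_vI_v$ and satisfies
\begin{equation}\label{eq:gap}
\Sad(\hat z,\lambda)-\Sad(z,\hat\lambda)\le\eps\ip{\lambda}{|K|\hat z}
+\frac1\Gamma\qquad\forall(z,\lambda)\in\prod_vI_v .
\end{equation}
\end{theorem}

\begin{proof}
The count is Lemma~\ref{lem:count}, and $\hat x$ is an average of points of
$\prod_vI_v$. Let $u=(z,\lambda)$. In Lemma~\ref{lem:main} we use Jensen's
inequality, $\min F_{v,T}\le F_{v,T}(u_v)$, $\min F_{v,0}\ge\min\phi_v$ and
\eqref{eq:h}. This gives
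\[
T\Phi(\hat x)\le(1+T)\Phi(u)+T\ip u{M\hat x}
+\frac\eps6\sum_vu_v\Omega_v(T)-\min\Phi .
\]
By Lemma~\ref{lem:stable} we have $y+\eta\one\le2(x+\eta\one)$, and hence
$\Omega_v(T)\le1+2T\bigl(|M|(\hat x+\eta\one)\bigr)_v$. It follows that
\[
\Phi(\hat x)-\Phi(u)-\ip u{M\hat x}
\le\frac\eps3\ip u{|M|\hat x}+\frac\eta3\ip u{|M|\one}
+\frac{\ip u\one/6+\Phi(u)-\min\Phi}{T}.
\]
On the right, the second term is at most $\eta\Gamma^4/2=1/(2\Gamma)$, and the
third is at most $7\Gamma^2/(6T)\le1/(2\Gamma)$. Since
$|K_\eps|\le\frac32|K|$, the first term is at most
\[
\frac\eps2\ip\lambda{|K|\hat z}+\frac\eps2\ip{\hat\lambda}{|K|z}.
\]
By the definitions of $M$ and $K_\eps$, the left-hand side equals
\[
\Sad(\hat z,\lambda)-\Sad(z,\hat\lambda)
-\frac\eps2\ip\lambda{|K|\hat z}+\frac\eps2\ip{\hat\lambda}{|K|z}.
\]
The terms in $\ip{\hat\lambda}{|K|z}$ cancel, and \eqref{eq:gap} follows.
\end{proof}

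To apply the algorithm to \eqref{eq:prob}, we write each equality as two
inequalities. Thus we take
\[
K=\begin{bmatrix}G\\-A\end{bmatrix},\qquad
g'=\begin{bmatrix}g\\-b\end{bmatrix},\qquad
\Gamma=\frac{8B^5}{\delta},
\]
with $\phi_i=f_i$ on $Z_i$ for $i\in V_1$, and $\phi_j(u)=g'_ju$ on $[0,H]$ for
$j\in V_2$. Assumption~\ref{as:saddle} then holds and $\ln\Gamma=O(L)$. In the
output we replace the two multipliers of each equality by their difference,
which gives a vector $\hat\lambda\in\D_H$. The following is our main result.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:basic} hold and let $\eps,\delta\in(0,1]$. With
$O(\eps^{-1}L^2)$ activations of each node, Algorithm \textbf{(EEG)} returns
$\hat z\in Z$ and $\hat\lambda\in\D$ such that
\[
f(\hat z)\le d(\hat\lambda)+\delta\le f^*+\delta
\qquad\text{and}\qquad
\viol(\hat z)\le\eps|G|\hat z+\delta\one .
\]
In particular, $\hat z$ is an $(\eps,\delta)$-solution. Moreover,
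\[
f(\hat z)\ge f^*-\eps\ip{|\lambda^*|}{|G|\hat z}-\delta\|\lambda^*\|_1
\qquad\forall\lambda^*\in\Lambda^*.
\]
\end{theorem}

\begin{proof}
Let $\lambda\in\D_H$. We apply \eqref{eq:gap} with the equality components of
$\lambda$ split into positive and negative parts, and with $z$ a minimizer in
the definition of $d(\hat\lambda)$. This gives
\begin{equation}\label{eq:key}
f(\hat z)+\ip\lambda{G\hat z-g}-d(\hat\lambda)
\le\eps\ip{|\lambda|}{|G|\hat z}+\delta .
\end{equation}
The choice $\lambda=0$ yields the bound on the cost.

If constraint $j$ is violated, take
$\lambda_j=H\operatorname{sign}(G\hat z-g)_j$ and all other components equal to
zero. This vector lies in $\D_H$, and so
\[
H\bigl(\viol(\hat z)-\eps|G|\hat z\bigr)_j\le f^*-f(\hat z)+\delta
\le nB+1\le H\delta .
\]
Finally, for $\lambda^*\in\Lambda^*$ we have
$f^*\le f(\hat z)+\ip{\lambda^*}{G\hat z-g}
\le f(\hat z)+\ip{|\lambda^*|}{\viol(\hat z)}$.
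\end{proof}

\begin{remark}
$(i)$ The additive error $\delta$ enters only through $L$, so it can be made
polynomially small at a logarithmic price.
$(ii)$ Theorem~\ref{th:main} bounds a backward error. For an ill-conditioned
problem $\hat z$ may be far from every minimizer. The conditioning affects this
distance, but not the bound on the number of activations.
\end{remark}

\section{Restarted algorithm (R-EEG) for strongly convex costs}
\label{sec:restart}

The error in \eqref{eq:gap} is proportional to the distance of the output from
the origin. For strongly convex costs we can exploit this by moving the origin
to the current estimate. In this section the variables may have either sign.

\begin{assumption}\label{as:strong}
Assumption~\ref{as:basic} (a) and (b) hold, each $f_i$ is $\sigma_i$-strongly
convex on $Z_i$ with $\sigma_i>0$, and $\Lambda^*$ is a nonempty subset of
$[-B,B]^m$.
\end{assumption}

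Let $z^*$ be the solution of \eqref{eq:prob}, and define
\[
\|z\|_\sigma^2=\sum_i\sigma_iz_i^2,\qquad
Q(\lambda)^2=\sum_i\frac{(|G|^T|\lambda|)_i^2}{\sigma_i},\qquad
e(z,\lambda)=\frac12\|z-z^*\|_\sigma^2+f^*-d(\lambda).
\]
For a center $(z,\mu)\in Z\times\D_H$ we introduce nonnegative increments
$p=(p^+,p^-)$ and $q=(q^+,q^-)$, restricted by $z\pm p^\pm\in Z$ and
$\mu\pm q^\pm\in\D_H$. Then $z(p)=z+p^+-p^-$ lies in $Z$, and
$\lambda(q)=\mu+q^+-q^-$ lies in $\D_H$. We put
\[
\Sad_{z,\mu}(p,q)=f(z+p^+)+f(z-p^-)-f(z)+\ip{\lambda(q)}{Gz(p)-g}.
\]
Up to a constant, this function has the form \eqref{eq:saddle} with
$K=\bigl[\begin{smallmatrix}G&-G\\-G&G\end{smallmatrix}\bigr]$. Its intervals
lie in $[0,2H]$ and its oscillations are at most $4B^3H$. Hence
Assumption~\ref{as:saddle} holds again with $\Gamma=8B^5/\delta$.

\begin{center}
\framebox{\parbox{0.92\textwidth}{
\begin{center}\textbf{Algorithm (R-EEG)}\end{center}
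Initialization: $z^0=\arg\min_{z\in Z}f(z)$ and $\lambda^0=0$. For
$s=0,1,\dots$:
\begin{enumerate}
\item Set $\mu^s=0$ (fixed dual center) or $\mu^s=\lambda^s$ (moving dual
center).
\item Apply \textbf{(EEG)} to $\Sad_{z^s,\mu^s}$, with output
$(\hat p,\hat q)$.
\item Set $z^{s+1}=z^s+\hat p^+-\hat p^-$ and
$\lambda^{s+1}=\mu^s+\hat q^+-\hat q^-$.
\end{enumerate}
}}
\end{center}

For the analysis we associate with stage $s$ the quantities
\[
\bar p^{\,s+1}=\hat p^++\hat p^-,\qquad
\pi_{s+1}=\sum_i\sigma_i\hat p_i^+\hat p_i^-,\qquad
E_{s+1}=e(z^{s+1},\lambda^{s+1})+\pi_{s+1},
\]
and we put $E_0=e(z^0,0)$. Since $z^0$ minimizes $f$ on $Z$, we have
$E_0\le2(f^*-d(0))\le2B^2$. We also set
$\bar s=\lceil\log_2(2B^2/\delta)\rceil=O(L)$.

\begin{lemma}\label{lem:stage}
Under Assumption~\ref{as:strong}, for all $s\ge0$, $\lambda\in\D_H$ and
$\lambda^*\in\Lambda^*$,
\begin{gather}
f(z^{s+1})+\pi_{s+1}+\ip\lambda{Gz^{s+1}-g}-d(\lambda^{s+1})
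\le\eps\ip{|\lambda-\mu^s|}{|G|\bar p^{\,s+1}}+\delta,\label{eq:s1}\\
\|\bar p^{\,s+1}\|_\sigma\le\sqrt{2E_s}+\sqrt{6E_{s+1}},\label{eq:s2}\\
E_{s+1}\le\tfrac14E_s+14\,\eps^2Q(\lambda^*-\mu^s)^2+2\delta .\label{eq:s3}
\end{gather}
\end{lemma}

\begin{proof}
The numbers $z_i^s$ and $z_i^{s+1}$ lie between $z_i^s-\hat p_i^-$ and
$z_i^s+\hat p_i^+$, and they have the same sum as these endpoints. The
convexity of $f_i(u)-\sigma_iu^2/2$ therefore gives
\[
f(z^s+\hat p^+)+f(z^s-\hat p^-)-f(z^s)\ge f(z^{s+1})+\pi_{s+1}.
\]
Let $z$ attain the minimum in $d(\lambda^{s+1})$. We apply \eqref{eq:gap} with
$p^\pm$ the positive and negative parts of $z-z^s$, and $q^\pm$ those of
$\lambda-\mu^s$. Then $\Sad_{z^s,\mu^s}(p,\hat q)=d(\lambda^{s+1})$, and
\eqref{eq:s1} follows.

Next, $\|\bar p^{\,s+1}\|_\sigma^2=\|z^{s+1}-z^s\|_\sigma^2+4\pi_{s+1}$, so
\[
\|\bar p^{\,s+1}\|_\sigma
\le\|z^s-z^*\|_\sigma+\|z^{s+1}-z^*\|_\sigma+2\sqrt{\pi_{s+1}} .
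\]
The first term is at most $\sqrt{2E_s}$. By the Cauchy--Schwarz inequality, the
other two add up to at most $\sqrt{6E_{s+1}}$. This is \eqref{eq:s2}.

Finally, $z^*$ minimizes the Lagrangian at $\lambda^*$, so
$f(z)+\ip{\lambda^*}{Gz-g}\ge f^*+\frac12\|z-z^*\|_\sigma^2$ on $Z$. We write
$Q=Q(\lambda^*-\mu^s)$ and take $\lambda=\lambda^*$ in \eqref{eq:s1}. With
\eqref{eq:s2} we obtain
\[
E_{s+1}\le\eps Q\|\bar p^{\,s+1}\|_\sigma+\delta
\le\Bigl(\frac{E_s}8+4\eps^2Q^2\Bigr)
+\Bigl(\frac{E_{s+1}}2+3\eps^2Q^2\Bigr)+\delta,
\]
which is \eqref{eq:s3}.
\end{proof}

\subsection{Sublinear convergence}

\begin{theorem}\label{th:sub}
Let Assumption~\ref{as:strong} hold and let
$Q_*=\min_{\lambda^*\in\Lambda^*}Q(\lambda^*)$. Run \textbf{(R-EEG)} with fixed
dual center for $s=\bar s+1$ stages, that is, for $O(\eps^{-1}L^3)$ activations
per node. Then
\begin{gather*}
e(z^s,\lambda^s)\le19\eps^2Q_*^2+4\delta,\qquad
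\|\bar p^{\,s}\|_\sigma\le17\eps Q_*+8\sqrt\delta,\\
\viol(z^s)\le\eps|G|\bar p^{\,s}+\delta\one,\qquad
-\eps Q_*\|\bar p^{\,s}\|_\sigma-\delta B^2\le f(z^s)-f^*\le\delta .
\end{gather*}
\end{theorem}

\begin{proof}
Iterating \eqref{eq:s3} gives
$E_k\le4^{-k}E_0+\frac43(14\eps^2Q_*^2+2\delta)\le19\eps^2Q_*^2+4\delta$ for
all $k\ge\bar s$. With \eqref{eq:s2}, this proves the first line. Since all
dual centers are zero, \eqref{eq:s1} has the form \eqref{eq:key} with
$|G|\bar p^{\,s}$ in place of $|G|\hat z$. The second line now follows as in
Theorem~\ref{th:main}, using
$\ip{|\lambda^*|}{|G|\bar p^{\,s}}\le Q(\lambda^*)\|\bar p^{\,s}\|_\sigma$ and
$\|\lambda^*\|_1\le B^2$.
\end{proof}

\begin{remark}
For scalar blocks, the step size matrix $W$ of \cite{NN} is diagonal with
$W_{jj}=\sum_{i:\,G_{ji}\ne0}\|G_i\|^2/\sigma_i$, where $G_i$ is column $i$ of
$G$. Their constant is $\mathcal R=\max_{\Lambda^*}\|\lambda^*\|_W$. The
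Cauchy--Schwarz inequality gives $Q(\lambda)\le\|\lambda\|_W$. Hence
$Q_*\le\mathcal R$ and, by duality, $\||G|p\|_{W^{-1}}\le\|p\|_\sigma$.

Up to the terms in $\delta$, $k$ activations per node thus give suboptimality
$\tilde O(Q_*^2/k^2)$ and infeasibility $\tilde O(Q_*/k^2)$ in the norm
$\|\cdot\|_{W^{-1}}$. Unlike $\mathcal R$, the constant $Q_*$ does not change
when rows are rescaled or inactive constraints are added. The algorithm uses
neither $W$ nor the numbers $\sigma_i$.
\end{remark}

\subsection{Linear convergence under an error bound property}

Restarts are known to turn quadratic growth into an accelerated linear rate
\cite{NNG}. Here the growth may be measured in the norm $Q$. We assume that,
for some $\kappa\ge1$,
\begin{equation}\label{eq:eb}
\min_{\lambda^*\in\Lambda^*}Q(\lambda-\lambda^*)^2\le\kappa\,(f^*-d(\lambda))
\end{equation}
for all $\lambda\in\D$ with $f^*-d(\lambda)\le E_0+4$. This follows from the
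same bound in the norm $\|\cdot\|_W$, for any one scaling of the rows.

\begin{theorem}\label{th:lin}
Let Assumption~\ref{as:strong} and \eqref{eq:eb} hold, and let
$\eps=(56\kappa)^{-1/2}$. Then \textbf{(R-EEG)} with moving dual center
satisfies $e(z^s,\lambda^s)\le2^{-s}E_0+4\delta$ for all $s\ge0$. In
particular, the error is at most $5\delta$ after $O(\sqrt\kappa\,L^3)$
activations per node.
\end{theorem}

\begin{proof}
We show by induction that $E_s\le2^{-s}E_0+4\delta$. If this holds for $s$,
then $f^*-d(\lambda^s)\le E_s\le E_0+4$, so \eqref{eq:eb} applies to
$\mu^s=\lambda^s$. By \eqref{eq:s3},
\[
E_{s+1}\le\bigl(\tfrac14+14\eps^2\kappa\bigr)E_s+2\delta
=\tfrac12E_s+2\delta\le2^{-s-1}E_0+4\delta .
\]
For the last statement take $s=\bar s$.
\end{proof}

\section{Distributed implementation}\label{sec:impl}

In the distributed model, the nodes know $B$, $\eps$ and $\delta$, share a
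clock, and exchange real numbers with their neighbors without delay. In the
sequential model, an operation is a comparison, an arithmetic operation, an
exponential or a logarithm of real numbers.

\begin{theorem}\label{th:cost}
Under Assumption~\ref{as:basic}, the pair in Theorem~\ref{th:main} is computed
with $O(\eps^{-1}L^2)$ scalar messages on each edge of the communication graph.
On a single processor it requires $O(N\eps^{-1}L^2)$ exact scalar minimizations
of the types in steps 1 and 2 of \textbf{(EEG)}, and $O(N\eps^{-1}L^3)$ further
operations. If the costs are linear, each of these minimizations takes $O(1)$
operations.
\end{theorem}

\begin{proof}
Each node $v$ stores $y_v$, $x_v$, $(My)_v$, $w_v$, its last activation time
$a$ and $\Omega_v(a)$. It also stores the last time at which one of these
changed, and the values of $X_v$ and $\Omega_v$ at that time. From this
information it obtains in $O(1)$ operations the current $X_v$ and $\Omega_v$,
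and the time at which step 3 will activate it if no neighbor posts before then.

When $v$ is activated, it requests and receives $X_{v'}$ from each neighbor
$v'$, computes $y_v$ and $x_v$, and sends the change in $y_v$. Each neighbor
$v'$ brings its integrals up to date, corrects $(My)_{v'}$ and $w_{v'}$, and
recomputes $x_{v'}$ and its activation time. Since $y_{v'}$ has not changed,
nothing is passed on. An activation thus costs three messages and $O(1)$
minimizations and operations per incident edge. The bounds on messages and
minimizations follow from Lemma~\ref{lem:count}.

On a single processor we keep the activation times in a heap. This adds a
factor $O(\ln|V|)=O(L)$ to the number of operations. If $\phi_v(u)=c_vu$ on
$I_v$, the two minimizers are
\begin{align*}
y_v&=\Bigl[\eta\exp\Bigl(-\frac{(1+a)c_v+(MX(a))_v}{\gamma\,\Omega_v(a)}\Bigr)
-\eta\Bigr]_{I_v},\\
x_v&=\Bigl[(y_v+\eta)\exp\Bigl(-\frac{c_v+(My)_v}{5\bar w_v}\Bigr)
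-\eta\Bigr]_{I_v}.\qedhere
\end{align*}
\end{proof}

\subsection{Application to zero-sum games}

We return to the setting of Section~\ref{sec:game}.

\begin{lemma}\label{lem:game}
Problem \eqref{eq:game} is feasible. Let $\tau\in(0,1)$, and let
$(\hat r,\hat\zeta)$ be an $(\eps,\delta)$-solution of it with
$\eps=\tau/(8\ell+4)$ and $\delta=\tau/(4\ell N_{\rm g})$. Let $r$ be the plan
that chooses at each information set $I$ the move $\alpha\in I$ with
probability proportional to $\hat r_\alpha$, or uniformly if these numbers all
vanish. Then
\[
\min_s\ip r{Us}\ge\val-\tau\qquad\text{and}\qquad
|\hat\zeta_{J_0}-\val|\le\tau .
\]
\end{lemma}

\begin{proof}
Take an optimal plan of the first player. Going from the leaves to the root,
define $\zeta_J$ as the minimum over $\beta\in J$ of the right-hand side of its
constraint in \eqref{eq:game}. Then $\zeta_{J_0}=\val$. Moreover
$0\le\zeta_J\le1$, because $U\ge0$ and $\zeta_J$ is part of the expected payoff
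against a pure strategy that plays $\pa(J)$. Hence \eqref{eq:game} is feasible,
and $\hat\zeta_{J_0}\ge\val-\delta\ge\val-\tau/4$.

Put $\theta=(1+\eps)/(1-\eps)$. Condition \eqref{eq:sol} implies
\begin{equation}\label{eq:rel}
\sum_{\alpha\in I}\hat r_\alpha\le\theta\,(\hat r_{\pa(I)}+\delta),\qquad
\hat\zeta_J\le\theta\Bigl((U^T\hat r)_\beta
+\sum_{\pa(J')=\beta}\hat\zeta_{J'}+\delta\Bigr).
\end{equation}
Since $\hat r_\emptyset\le1$, the first inequality gives by induction
$\hat r_\alpha\le\theta^k(r_\alpha+k\delta)$ for every sequence $\alpha$ of
length $k$.

Let $s\in\{0,1\}^{\Sigma_2}$ be the plan of a pure strategy. For each $\beta$
with $s_\beta=1$ we multiply the second inequality in \eqref{eq:rel} by
$\theta^k$, where $k$ is the length of $\beta$, and we add the results. An
information set $J'$ with $s_{\pa(J')}=1$ contains exactly one such $\beta$,
and one with $s_{\pa(J')}=0$ contains none. All terms $\hat\zeta_{J'}$ with
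$J'\neq J_0$ therefore cancel, and
\[
\hat\zeta_{J_0}\le\theta^{\ell+1}\bigl(\ip{\hat r}{Us}+\delta|\Sigma_2|\bigr)
\le\theta^{2\ell+1}\bigl(\ip r{Us}+\delta\ell N_{\rm g}\bigr).
\]
We have $\theta^{-(2\ell+1)}\ge(1-2\eps)^{2\ell+1}\ge1-\tau/2$ and
$\hat\zeta_{J_0}\le1$. Hence $\ip r{Us}\ge\hat\zeta_{J_0}-3\tau/4$. The minimum
over $s$ is attained at a pure strategy, so
$\val\ge\min_s\ip r{Us}\ge\hat\zeta_{J_0}-3\tau/4\ge\val-\tau$. Both claims
follow.
\end{proof}

\begin{corollary}\label{cor:game}
Consider a two-player zero-sum game with perfect recall, payoffs in $[0,1]$,
size $N_{\rm g}$ and depth $\ell\le N_{\rm g}$. For $\tau\in(0,1)$, a strategy
that guarantees $\val-\tau$ is computed deterministically in
$O\bigl(N_{\rm g}\,\ell\,\tau^{-1}\ln^3(N_{\rm g}/\tau)\bigr)$ operations.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:cost} to \eqref{eq:game}, with $B=O(N_{\rm g})$ and with
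$\eps,\delta$ as in Lemma~\ref{lem:game}.
\end{proof}

The first order methods of \cite{HGPS,KWKS} also have the order $1/\tau$, but
their bound on the number of passes over the game grows in general polynomially
with its size. Sampling methods such as \cite{BJMY} need a number of plays
nearly linear in the number of sequences, but they are randomized and have the
order $1/\tau^2$.

\subsection{A barrier for synchronous methods}

Lemma~\ref{lem:count} limits the activations of each node, but activations of
different nodes may form long chains of dependence. For mixed packing and
covering such chains can be avoided \cite{Y01}. We show that for arbitrary
signs this is unlikely.

Here we use the Turing model. The instances are linear programs satisfying
Assumption~\ref{as:basic}, with rational data whose numerators and denominators
are at most $B$ in absolute value. The numbers $B$, $1/\eps$ and $1/\delta$ are
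integers. We call a quantity \emph{small} if it is bounded by a polynomial in
$L$ and $1/\eps$.

In a \emph{synchronous first order method} every node holds a small number of
bits. In each round it receives a small number of sums, over its neighbors, of
terms computed from a neighbor's state and the coefficient of the edge. It then
updates its state. All local computations are performed by fixed deterministic
polynomial time programs.

We use the following theorem of Feige and Kilian \cite{FK}. For every language
in $\mathsf{EXP}$ there is a probabilistic polynomial time referee, exchanging
private messages with two competing players of perfect recall, such that the
value of the acceptance probability is at least $2/3$ on inputs in the language
and at most $1/3$ on the other inputs.

\begin{theorem}\label{th:hard}
Unless $\mathsf{EXP}=\mathsf{PSPACE}$, no deterministic algorithm with small
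work space computes $(\eps,\delta)$-solutions of all such linear programs, and
no synchronous first order method computes them in a small number of rounds.
\end{theorem}

\begin{proof}
Suppose that an algorithm with small work space exists. Take a language in
$\mathsf{EXP}$, its referee, and an input of length $k$. After padding, the
number of exchanges, the lengths of the messages and the number of coin tosses
are fixed polynomials in $k$.

The sequences of a player are the possible transcripts of its own exchanges
with the referee. For complete transcripts $\alpha$ and $\beta$, let
$U_{\alpha\beta}$ be the fraction of coin tosses for which the referee, on
receiving the answers in $\alpha$ and $\beta$, sends the messages in $\alpha$
and $\beta$ and accepts. All other entries of $U$ are zero. Then $\ip r{Us}$ is
the acceptance probability. We have obtained a game as in
Section~\ref{sec:game}, with $\ell=k^{O(1)}$ and $N_{\rm g}\le2^{k^{O(1)}}$.

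By enumerating the coin tosses, any bit of the program \eqref{eq:game} can be
computed in space $k^{O(1)}$. Take $\tau=1/7$, choose $\eps$ and $\delta$ as in
Lemma~\ref{lem:game}, and choose an admissible $B\le2^{k^{O(1)}}$. Then $L$ and
$1/\eps$ are polynomial in $k$. We run the supposed algorithm and recompute the
bits of its input and output whenever they are needed. In polynomial space we
can thus test whether $\hat\zeta_{J_0}>1/2$. By Lemma~\ref{lem:game}, this
decides the language. Hence $\mathsf{EXP}=\mathsf{PSPACE}$.

For a synchronous first order method, the state of a node after a given round
can be evaluated recursively, by visiting its neighbors one at a time and
accumulating the sums. Each level of the recursion stores a small number of
bits. If the number of rounds is small, the total work space is small, and the
first part applies.
\end{proof}

\begin{remark}
Theorem~\ref{th:hard} does not cover methods with unbounded messages and local
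computations. The upper bounds of this paper are proved in exact arithmetic,
and we have not analyzed rounding errors or message delays. We also do not
claim that the factor $1/\eps$ in Theorem~\ref{th:cost} is optimal.
\end{remark}

\end{document}
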